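# A simplex algorithm for classification with a near-optimal number of pivot steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Karnin showed that a simplex algorithm can separate $n$ examples of margin $\lambda$ in $\tilde O(\log^{11}(n)/\lambda^{14})$ pivot steps. We give a simplex algorithm that takes $O(\log^{3/2}(n)/(\varepsilon\lambda^2))$ expected pivot steps on every such input, and returns a separator of margin at least $(1-\varepsilon)\lambda$ in the original space. In dimension $d$ the expected number of steps is also $O(\sqrt{d/\varepsilon}\,\log(n)/\lambda)$. The first bound is tight for the algorithm, and no pivot rule on the same linear program can improve it by more than a factor $O(\log^{3/2} n)$.

## 1 Introduction

The simplex algorithm [Dan51] solves a linear program by walking along the edges of its feasible region. The walk is usually short in practice, although the classical pivot rules can be forced to take exponentially many steps. It is natural to ask which properties of the input guarantee a short walk.

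For linear classification, Hazan and Karnin [HK12] identified one such property: a large margin $\lambda$. Their simplex algorithm needs only polylogarithmically many pivot steps when $\lambda$ is constant. However, their bound grows like $\lambda^{-14}$, whereas the perceptron makes at most $\lambda^{-2}$ updates. Moreover, their separator is guaranteed a near-optimal margin only after the data are projected onto a random subspace.

In this paper we obtain the perceptron's exponent with a simplex algorithm, together with a near-optimal margin in the original space. The algorithm applies the classical complementary pivot rule to one explicit linear program whose right-hand side is randomly perturbed.

### 1.1 Related work

The closest work is [HK12]. It projects the data to dimension $k=\tilde\Theta(\lambda^{-2})$, adds Gaussian noise of standard deviation $\sigma=\tilde\Theta(k^{-1/2})$ to the constraint matrix, and runs the shadow vertex rule. The pivot bound comes from smoothed analysis [ST04, Ver09].

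Smoothed bounds have since improved. Up to logarithms, Dadush and Huiberts [DH20] obtained $k^2\sigma^{-2}+k^3$, and Bach and Huiberts [BH25] obtained $k^{11/4}\sigma^{-1/2}+k^3$. At the parameters of [HK12], both evaluate to $\tilde O(\lambda^{-6})$. Perturbation of the right-hand side was analyzed by Kelner and Spielman [KS06] and by Bach, Black, Huiberts and Kafer [BBHK25], again with bounds polynomial in the dimension. Even a bound as small as Borgwardt's average-case shadow size $k^{3/2}\sqrt{\log n}$ [Bor87] would give only $\tilde O(\lambda^{-3})$ after the projection.

Our pivot rule is due to Wolfe [Wol59] and Lemke [Lem65]. It traces the solution path of a parametric quadratic program, as do path algorithms for support vector machines [HRTZ04]. Such paths can be exponentially long [GJM12]. For the related Lasso path, Li and Singer [LS18] proved a smoothed bound polynomial in both dimensions of the data matrix. We know of no earlier bound for an exact path of this kind that depends only on the margin, the accuracy and $\log n$.

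Outside the simplex family, dimension-free iteration bounds are known for Gilbert's algorithm [GJ09] and for Wolfe's minimum-norm-point method [CJK14]. These bounds do not count edges of a linear program. Disser and Mosis [DM26] give a simulation in the other direction, of the simplex method by Wolfe's method. There are also classification algorithms with better running times than ours [CHW10, KOS26]. As in [HK12], the subject here is the number of simplex pivots.

## 2 Preliminaries

### 2.1 Linear classification

An instance is a matrix $A$ with rows $A_1,\dots,A_n\in\mathbb R^d$, where $n\ge2$ and $\|A_i\|\le1$. All norms are Euclidean. Negative examples have been multiplied by $-1$, so a separator is a vector $x$ with $\langle A_i,x\rangle>0$ for all $i$.

**Definition 1.** *The margin of a vector $x\ne0$ is $\min_i\langle A_i,x\rangle/\|x\|$. The margin $\lambda$ of the instance is the largest margin of any vector.*

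We assume $\lambda>0$ and write $\mathbf 1$ for the all-ones vector. Taking the inner product with an optimal unit vector gives

$$\lambda\,\mathbf 1^\top\alpha\le\|A^\top\alpha\|\qquad\text{for all }\alpha\in\mathbb R^n_{\ge0}.\tag{1}$$

### 2.2 Linear programming and pivot steps

At a nondegenerate vertex, a pivot step releases one tight inequality and follows the resulting edge until another inequality becomes tight. The pivot rule decides which inequality to release.

Our algorithm is a simplex algorithm in the strict sense. Its linear program is fixed before the first pivot. The walk starts at a feasible vertex, strictly increases the linear objective at every step, and ends at an optimal vertex. All pivots are counted. As in [HK12], we assume exact real arithmetic and exact sampling.

### 2.3 Statement of our results

The algorithm is given an accuracy $\varepsilon$ and any lower bound $\lambda_0\in(0,\lambda]$. The guarantees do not depend on $\lambda_0$, so a very crude lower bound suffices.

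**Theorem 1.** *Let $A$ be an instance with $n$ examples, dimension $d$ and margin $\lambda>0$, and let $0<\varepsilon<1$. Algorithm 1 performs*

$$O\left(\min\left\{\frac{\log^{3/2}n}{\varepsilon\lambda^2},\ \frac{\sqrt d\,\log n}{\sqrt\varepsilon\,\lambda}\right\}\right)$$

*pivot steps in expectation. Preprocessing takes expected time $O(n)$, and each pivot step takes time $O(nd)$. With probability one, the output has margin at least $(1-\varepsilon)\lambda$ in $\mathbb R^d$.*

**Comparison with the theorem of Hazan and Karnin.** For constant relative accuracy, the pivot bound falls from $\tilde O(\log^{11}(n)/\lambda^{14})$ to $O(\log^{3/2}(n)/\lambda^2)$. The guaranteed margin in $\mathbb R^d$ rises from roughly $\sqrt{\log(n)/d}$ to $(1-\varepsilon)\lambda$. Their assumption $\lambda>c_1\sqrt{\log(n)/d}$ and their failure probability are both removed. In their additive convention, margin $\lambda-\eta$ costs $O(\log^{3/2}(n)/(\lambda\eta))$ pivots.

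**Tightness of the pivot bound.** The variables of our linear program include one coefficient for each example. These start at zero, and a pivot makes at most one more of them positive. The first part of the next theorem therefore applies to every pivot rule. That part is a form of the known coreset lower bound [GJ09], and we include its short proof. The second part shows that our analysis is sharp, including the power of the logarithm.

**Theorem 2.** *In both statements, $0<\gamma\le1/4$ and $0<\varepsilon\le1/2$.*

1. *For every $n\ge1/(8\varepsilon\gamma^2)$ there is an instance of margin at least $\gamma$ with the following property. If $\alpha\ge0$ and $A^\top\alpha$ has margin at least $(1-\varepsilon)\gamma$, then $\alpha$ has at least $1/(8\varepsilon\gamma^2)$ nonzero coordinates.*
2. *For infinitely many $n$, and all $\varepsilon,\gamma$ with $\varepsilon\gamma^2\ge n^{-1/3}$, there is an instance of margin at least $\gamma$ on which Algorithm 1 performs $\Omega(\log^{3/2}(n)/(\varepsilon\gamma^2))$ pivot steps in expectation.*

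## 3 Our Techniques

We look for a separator of the form $x=A^\top\alpha$ with $\alpha\ge0$. Up to a small regularization, the constraints are $\langle A_i,x\rangle\ge\tau+g_i$, where the $g_i$ are independent Gumbel variables. The objective is to maximize $\tau$, up to a cap at which the noise is relatively small. The pivot rule keeps $\alpha_i$ at zero unless the $i$-th constraint is tight. This keeps $\|x\|$ small and gives the margin guarantee.

Each intermediate vertex of the walk adds one example to the support of $\alpha$ or removes one. It suffices to count additions. Example $i$ is added at rate $p_i(r_i)_+$, where $p_i$ is the conditional density of its slack at zero and $r_i$ is the speed at which that slack decreases.

Bounding each speed separately would lose a factor of order $1/\lambda$. To avoid this, we treat the direction of the current edge as a predictor and the current support as its training sample. The predictor has no training error, since $r_i=0$ on the support. Under Gumbel noise, the support satisfies the same exponential identity as a Poisson sample with intensities $p_i$, although these intensities depend on the noise. A PAC-Bayes argument then shows that the speeds are also small outside the support, on average with respect to $p$.

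The resulting pivot rate is at most a constant times the geometric mean of two quantities. One is the expected support size, which we bound by integration by parts. The other is the expected squared distance of the edge direction from a fixed vector, whose integral along the walk telescopes.

## 4 Tool Set

### 4.1 Complementary solutions

Let $M$ be a symmetric positive definite $n\times n$ matrix. For $b\in\mathbb R^n$, let $\alpha[b]$ minimize $\frac12\alpha^\top M\alpha-b^\top\alpha$ over $\alpha\ge0$. By the optimality conditions, it is the unique solution of

$$\alpha\ge0,\qquad M\alpha\ge b,\qquad\alpha^\top(M\alpha-b)=0.\tag{2}$$

It is the projection of $M^{-1}b$ onto the nonnegative orthant in the norm defined by $M$, so it is Lipschitz in $b$.

For $S\subseteq[n]$, let $\alpha^S[b]$ equal $M_{SS}^{-1}b_S$ on $S$ and zero elsewhere. Define linear forms

$$\ell_i^S(b)=\begin{cases}\alpha^S[b]_i&i\in S,\\ (M\alpha^S[b]-b)_i&i\notin S.\end{cases}$$

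For fixed $S$ these $n$ forms are linearly independent, because they vanish together only at $b=0$. The *cell* $C_S$ is the open convex cone on which they are all positive.

On $C_S$ we have $\alpha[b]=\alpha^S[b]$, and this vector has support $S$. Conversely, if $\alpha[b]$ has support $S$, then all the $\ell_i^S(b)$ are nonnegative. Thus the cells are disjoint, and they cover every point at which none of the forms vanishes.

### 4.2 Gumbel noise

The standard Gumbel distribution has distribution function $\Phi(u)=\exp(-e^{-u})$ and density

$$\Phi'(u)=e^{-u}\Phi(u).\tag{3}$$

It is a familiar way to smooth a maximum; see [DzH25] for a recent use in zero-sum games.

Let $g_1,\dots,g_n$ be independent standard Gumbel variables. Put $G=\max_i|g_i|$ and $L=1+\ln(2n)$. For $u\ge0$ we have $\Pr[G\ge u]\le2ne^{-u}$. Hence

$$\Pr[G<L]\ge\tfrac12,\qquad\mathbf E\,G\le L.\tag{4}$$

### 4.3 The PAC-Bayes inequality

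**Theorem 3** (Donsker–Varadhan [DV75]). *For probability measures $\rho,\pi$ and a bounded measurable function $Z$,*

$$\int Z\,d\rho\le\mathrm{KL}(\rho\|\pi)+\ln\int e^Z\,d\pi .$$

We apply this to $\rho=\mathcal N(v,\sigma^2I)$ and $\pi=\mathcal N(v^*,\sigma^2I)$, for which $\mathrm{KL}(\rho\|\pi)=\|v-v^*\|^2/(2\sigma^2)$. This use of Gaussians comes from the margin bounds of Langford and Shawe-Taylor [LST02] and McAllester [McA03].

## 5 Algorithm and Analysis

Algorithm 1 samples the noise, sets up the linear program and pivots from an explicit initial vertex. The matrix $M$ is never formed explicitly.

---

**Algorithm 1** complementary simplex for classification

1. Input: $A$, an accuracy $\varepsilon\in(0,1)$, and $\lambda_0\in(0,\lambda]$.
2. Let $L=1+\ln(2n)$, $T=3L/\varepsilon$, $\mu=\lambda_0^2/(2T)$ and $M=AA^\top+\mu I$.
3. (Noise.) Sample a vector $g$ of $n$ independent standard Gumbel variables. Repeat until $\max_i|g_i|<L$.
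4. (Linear program.) In the variables $(\alpha,\tau)\in\mathbb R^{n+1}$, consider
$$\begin{aligned}\max\ \tau\quad\text{s.t.}\quad&w:=M\alpha-\tau\mathbf 1-g\ge0,\qquad\alpha\ge0,\\&-L\le\tau\le T,\qquad\mu\,\mathbf 1^\top\alpha\le1.\end{aligned}\tag{5}$$
5. (First pivot.) Start at $(\alpha,\tau)=(0,-L)$ and release $\tau\ge-L$.
6. (Pivot rule.) If the last pivot made $w_i\ge0$ tight, release $\alpha_i\ge0$. If it made $\alpha_i\ge0$ tight, release $w_i\ge0$. Repeat until $\tau=T$.
7. Return $A^\top\alpha/\|A^\top\alpha\|$.

---

**Theorem 4.** *Let $s=\min\{4T/\lambda^2,\ d+1\}$. With probability one, Algorithm 1 follows a strictly improving path of nondegenerate vertices to an optimum of (5), and its output has margin at least $(1-\varepsilon)\lambda$. The expected number of pivot steps is at most*

$$1+208\,\sqrt{sTL}/\lambda .$$

We prove the theorem through a sequence of lemmas. The first two describe the walk.

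**Lemma 5.** *If $\beta\ge0$ and $b\le\beta\mathbf 1$, then $\alpha=\alpha[b]$ satisfies $\mathbf 1^\top\alpha\le\beta/\lambda^2$ and $\|A^\top\alpha\|\le\beta/\lambda$.*

*Proof.* By (1) and (2),

$$\lambda^2(\mathbf 1^\top\alpha)^2\le\|A^\top\alpha\|^2\le\alpha^\top M\alpha=b^\top\alpha\le\beta\,\mathbf 1^\top\alpha .$$

The outer terms give the first claim. Substituting it on the right gives the second. $\square$

For any $g\in\mathbb R^n$ and $\tau\in\mathbb R$, write $b(\tau)=g+\tau\mathbf 1$ and $\alpha(\tau)=\alpha[b(\tau)]$. We refer to $\tau$ as time.

**Lemma 6.** *For almost every $g$ the following hold.*

1. *Except at finitely many times, $b(\tau)$ lies in a cell $C_{S(\tau)}$. Each cell is visited during at most one interval, and consecutive sets $S(\tau)$ differ in exactly one index.*
2. *Let $N$ be the number of times in $(-L,T)$ at which $S(\tau)$ gains an index. If $G<L$, then Algorithm 1 traces the curve $(\alpha(\tau),\tau)$ for $-L\le\tau\le T$. It visits only nondegenerate vertices and makes at most $1+2N$ pivots.*

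*Proof.* For fixed $S$ and $i\ne j$, the common zeros of $\ell_i^S$ and $\ell_j^S$ form a subspace $U$ of codimension two. The line $b(\cdot)$ meets $U$ only if $g$ belongs to the proper subspace $U+\mathbb R\mathbf 1$. Exclude all such $g$. Exclude also those $g$ for which some form vanishes at $b(-L)$ or $b(T)$. The excluded set has measure zero.

Each form now vanishes at most once on the line, so the line is outside the cells at only finitely many times. By convexity, each cell is visited during at most one interval.

When the line leaves $C_S$, exactly one form $\ell_i^S$ vanishes, and it changes sign. For each $j\ne i$, one of $\alpha_j$ and $w_j$ is positive at that time, and by continuity it stays positive shortly afterwards. Hence the next set agrees with $S$ outside $i$. It is not $S$, so it is $S\triangle\{i\}$. This proves part 1.

Suppose $G<L$. Then $b(-L)<0$, so $\alpha(-L)=0$ and $S(-L)=\emptyset$. For $\tau\le T$, Lemma 5 gives

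$$\mu\,\mathbf 1^\top\alpha(\tau)\le\mu(T+L)/\lambda^2\le(T+L)/(2T)<1 .$$

Thus the curve is feasible, and the last constraint of (5) is never tight on it.

While $b(\tau)\in C_S$ and $-L<\tau<T$, the tight constraints are exactly $w_j\ge0$ for $j\in S$ and $\alpha_j\ge0$ for $j\notin S$. These $n$ constraints are linearly independent because $M_{SS}$ is invertible. At each end of this segment exactly one further constraint is tight. The segment is therefore an edge joining two nondegenerate vertices, and $\tau$ strictly increases along it.

When $S$ changes in index $i$, both $\alpha_i$ and $w_i$ vanish. One of the two has just reached zero, and the next edge releases the other. This is the rule in step 6. Finally, $S$ starts empty, so it loses an index at most $N$ times. $\square$

In Lemmas 7–11, $g$ has independent standard Gumbel coordinates and is **not** conditioned on $G<L$. We restore the conditioning in the proof of Theorem 4.

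Let $B$ be the matrix with rows $B_i=(A_i,\sqrt\mu\,e_i)\in\mathbb R^{d+n}$. Then $M=BB^\top$ and $\|B_i\|^2\le2$. At a fixed time $\tau$, the set $S=S(\tau)$ is defined almost surely. Put

$$v=B^\top\alpha^S[\mathbf 1],\qquad r_i=1-\langle B_i,v\rangle,\qquad p_i=\exp\big(\tau-(M\alpha(\tau))_i\big).$$

Since $\alpha'(\tau)=\alpha^S[\mathbf 1]$, the slack $w_i$ has derivative $-r_i$. In particular,

$$r_j=0\quad\text{for all }j\in S.\tag{6}$$

By (2) we have $0<p_i\le e^{-g_i}$, so $p_i$ is integrable. The next lemma is a level-crossing formula of Rice type.

**Lemma 7.** $\displaystyle\mathbf E\,N=\int_{-L}^T\mathbf E\sum_{i=1}^np_i(r_i)_+\,d\tau .$

*Proof.* Fix a set $S$ and an index $i\notin S$, and condition on all coordinates of $g$ except $g_i$. The forms $\ell_j^S(b(\tau))$ with $j\ne i$ do not depend on $g_i$. Let $I$ be the interval of times in $(-L,T)$ at which they are all positive. The remaining form is

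$$\ell_i^S(b(\tau))=\psi(\tau)-g_i,\qquad\text{where }\psi(\tau)=(M\alpha^S[b(\tau)])_i-\tau .$$

The function $\psi$ is affine and does not depend on $g_i$. Its slope is $-r$, where $r=1-(M\alpha^S[\mathbf 1])_i$.

The transition from $S$ to $S\cup\{i\}$ happens at most once. Outside a null set, it happens during $(-L,T)$ exactly when $r>0$ and $g_i\in\psi(I)$. By (3), its conditional probability is

$$\int_Ir_+\,e^{-\psi(\tau)}\,\Phi(\psi(\tau))\,d\tau .$$

For $\tau\in I$, the factor $\Phi(\psi(\tau))$ is the conditional probability that $S(\tau)=S$. For other $\tau\in(-L,T)$ that probability is zero. On the event $S(\tau)=S$ we have $r_i=r$ and $p_i=e^{-\psi(\tau)}$. The unconditional probability of the transition is therefore

$$\int_{-L}^T\mathbf E\big[\mathbb I\{S(\tau)=S\}\,p_i(r_i)_+\big]\,d\tau .$$

Sum over $S$ and $i\notin S$, and use (6). $\square$

The following identity lets us treat $S$ as a sample drawn from $p$. It is a finite analogue of the density formula for Poisson hulls [LM22, Theorem 3.2]. Related identities appear in [CG08, LM26].

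**Lemma 8.** *Fix $\tau$. For every deterministic set $J\subseteq[n]$ and every $c>0$,*

$$\mathbf E\exp\Big((1-e^{-c})\sum_{i\in J}p_i-c\,|S\cap J|\Big)=1.\tag{7}$$

*Moreover, $\mathbf E\sum_ip_i\le\mathbf E|S|$.*

*Proof.* The vector $h=M\alpha^S[b]$ is a function of $(S,b_S)$, and $h_j=b_j$ for $j\in S$. The numbers $p_i=e^{\tau-h_i}$ are thus functions of $(S,b_S)$ too. The cell $C_S$ is described by the conditions $M_{SS}^{-1}b_S>0$ and $b_i<h_i$ for $i\notin S$.

Fix $f\in\mathbb R^n$ and consider the shifted random vector $b=g+\tau\mathbf 1+f$. For $j\in S$, the density of $b_j$ at the point $h_j$ is $e^{f_j}p_j\exp(-e^{f_j}p_j)$. For $i\notin S$, the probability of $b_i<h_i$ given $b_S$ is $\exp(-e^{f_i}p_i)$. Hence the pair $(S,b_S)$ has density

$$D_f(S,b_S)=\prod_{j\in S}\big(e^{f_j}p_j\big)\cdot\exp\Big(-\sum_{i=1}^ne^{f_i}p_i\Big)$$

on the disjoint union of the sets $\{b_S:M_{SS}^{-1}b_S>0\}$. The component $S=\emptyset$ is a single atom.

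This domain does not depend on $f$, and $D_f$ has total mass one. So the ratio $D_f/D_0$ has expectation one under the unshifted law. Taking $f_i=-c$ on $J$ and $f_i=0$ elsewhere gives (7).

For $J=[n]$, Jensen's inequality gives $(1-e^{-c})\,\mathbf E\sum_ip_i\le c\,\mathbf E|S|$. Divide by $c$ and let $c\to0$. $\square$

We compare the direction $v$ with the deterministic vector $v^*=B^\top\alpha[\mathbf 1]$. Define

$$m(\tau)=\mathbf E|S|,\qquad V(\tau)=\big(\mathbf E\|v-v^*\|^2\big)^{1/2}.$$

The next lemma is the main step.

**Lemma 9.** *For every $\tau$, $\ \mathbf E\sum_ip_i(r_i)_+\le21\,V(\tau)\sqrt{m(\tau)}$.*

*Proof.* We drop the argument $\tau$. Every cell has positive probability, so $m>0$. Also $V>0$, because $v=0$ on $C_\emptyset$ whereas $Bv^*\ge\mathbf 1$. For $\theta>0$ let

$$P(\theta)=\mathbf E\sum_{i:\,r_i\ge\theta}p_i .$$

The quantity to be bounded is $\int_0^\infty P(\theta)\,d\theta$. Lemma 8 gives $P(\theta)\le m$.

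Fix $\theta,\sigma>0$. For $u\in\mathbb R^{d+n}$ define

$$J(u)=\{i:1-\langle B_i,u\rangle\ge\theta\},\qquad Z(u)=(1-e^{-1})\sum_{i\in J(u)}p_i-|S\cap J(u)|.$$

By (7), $\mathbf E\,e^{Z(u)}=1$ for each fixed $u$.

For each outcome of $g$, apply Theorem 3 with $\rho=\mathcal N(v,\sigma^2I)$ and $\pi=\mathcal N(v^*,\sigma^2I)$. Then take expectations. Since $\pi$ is deterministic, Jensen's inequality and Fubini's theorem give

$$\mathbf E\int Z\,d\rho\le\frac{V^2}{2\sigma^2}+\ln\int\mathbf E\,e^{Z(u)}\,d\pi(u)=\frac{V^2}{2\sigma^2}.\tag{8}$$

Under $\rho$, the variable $1-\langle B_i,u\rangle$ is Gaussian with mean $r_i$ and variance at most $2\sigma^2$. If $r_i\ge\theta$, then $i\in J(u)$ with probability at least $1/2$. If $j\in S$, then by (6) we have $j\in J(u)$ with probability at most $\exp(-\theta^2/(4\sigma^2))$. Since $(1-e^{-1})/2>1/4$, inequality (8) implies

$$\frac14P(\theta)\le m\exp\Big(-\frac{\theta^2}{4\sigma^2}\Big)+\frac{V^2}{2\sigma^2}.$$

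Let $\theta_0=V/\sqrt m$. For $\theta=q\theta_0$ with $q>1$, choose $\sigma^2=\theta^2/(8\ln q)$. The last inequality becomes $P(q\theta_0)\le4m(1+4\ln q)/q^2$. Therefore

$$\int_0^\infty P(\theta)\,d\theta\le m\theta_0+4m\theta_0\int_1^\infty\frac{1+4\ln q}{q^2}\,dq=21\,m\theta_0=21\,V\sqrt m.\qquad\square$$

It remains to bound $m$ and $V$.

**Lemma 10.** *For every $\tau\le T$, $\ m(\tau)\le s$.*

*Proof.* The coordinate $\alpha_i(\tau)$ is a Lipschitz function of $g_i$. Almost everywhere, its derivative is $(M_{SS}^{-1})_{ii}$ if $i\in S$ and zero otherwise. The logarithmic derivative of the Gumbel density is $e^{-u}-1$. Integration by parts gives

$$\mathbf E\,\frac{\partial\alpha_i}{\partial g_i}=\mathbf E\big[\alpha_i(1-e^{-g_i})\big]\le\mathbf E\,\alpha_i .$$

Sum over $i$, and use (4) and Lemma 5 with $\beta=T+G$:

$$\mathbf E\operatorname{tr}M_{SS}^{-1}\le\mathbf E\,\mathbf 1^\top\alpha(\tau)\le2T/\lambda^2 .$$

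For $i\in S$ we have $(M_{SS}^{-1})_{ii}\ge1/M_{ii}\ge1/2$. This gives $m(\tau)\le4T/\lambda^2$.

At least $|S|-d$ eigenvalues of $M_{SS}$ equal $\mu$, so $|S|\le d+\mu\operatorname{tr}M_{SS}^{-1}$. This gives $m(\tau)\le d+2\mu T/\lambda^2\le d+1$. $\square$

**Lemma 11.** $\displaystyle\int_{-L}^TV(\tau)^2\,d\tau\le3L/\lambda^2 .$

*Proof.* Let $\alpha^*=\alpha[\mathbf 1]$ and $Q=\mathbf 1^\top\alpha^*$. By (2) and Lemma 5, $\|v^*\|^2=Q\le\lambda^{-2}$. Consider the continuous piecewise linear function

$$\Psi(\tau)=\mathbf 1^\top\alpha(\tau)-2\alpha(\tau)^\top M\alpha^*+\tau Q .$$

Inside the cell $C_S$ we have $\|v\|^2=\mathbf 1^\top M_{SS}^{-1}\mathbf 1=\mathbf 1^\top\alpha'(\tau)$. Hence

$$\Psi'(\tau)=\|v\|^2-2\langle v,v^*\rangle+\|v^*\|^2=\|v-v^*\|^2 .$$

The inequalities $M\alpha^*\ge\mathbf 1$ and $M\alpha(\tau)\ge(\tau-G)\mathbf 1$ give, respectively,

$$\alpha(\tau)^\top M\alpha^*\ge\mathbf 1^\top\alpha(\tau),\qquad\alpha(\tau)^\top M\alpha^*\ge(\tau-G)Q .$$

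Adding them shows that $\Psi(\tau)\le GQ$ for all $\tau$. At time $-L-G$ we have $b<0$, so $\alpha=0$ and $\Psi=-(L+G)Q$. Therefore

$$\int_{-L}^T\|v-v^*\|^2\,d\tau\le\Psi(T)-\Psi(-L-G)\le(L+2G)/\lambda^2 .$$

Take expectations and use (4). $\square$

*Proof of Theorem 4.* By Lemma 6, the algorithm follows a strictly improving path of nondegenerate vertices and reaches $\tau=T$, which is optimal.

Let $x=A^\top\alpha(T)$. The constraints of (5) give

$$\langle A_i,x\rangle\ge T+g_i-\mu\alpha_i\ge T-L-1>0 .$$

Lemma 5 gives $\|x\|\le(T+L)/\lambda$. The margin of $x$ is thus at least

$$\lambda\,\frac{T-L-1}{T+L}\ge\lambda\Big(1-\frac{3L}T\Big)=(1-\varepsilon)\lambda .$$

For unconditioned noise, Lemmas 7, 9, 10 and 11 and the Cauchy–Schwarz inequality yield

$$\mathbf E\,N\le21\sqrt s\int_{-L}^TV(\tau)\,d\tau\le21\sqrt{s\cdot2T\cdot3L/\lambda^2}\le52\sqrt{sTL}/\lambda .$$

The algorithm's noise is conditioned on $G<L$. By (4), this at most doubles the expectation of the nonnegative variable $N$. There are at most $1+2N$ pivots, and the bound follows. $\square$

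*Proof of Theorem 1.* The margin guarantee is part of Theorem 4. Substituting $T=3L/\varepsilon$ and the two bounds on $s$ gives the two pivot bounds.

**Running time.** By (4), step 3 takes at most two trials in expectation. A pivot requires the direction $\alpha'=\alpha^S[\mathbf 1]$, the product $M\alpha'=A(A^\top\alpha')+\mu\alpha'$, and a ratio test. The last two take time $O(nd)$.

If $n\le d$, we obtain the direction by maintaining $M_{SS}^{-1}$. Inserting or deleting an index costs $O(n^2+nd)=O(nd)$. If $d<n$, let $A_S$ consist of the rows indexed by $S$. We maintain $(\mu I+A_S^\top A_S)^{-1}$ by rank-one updates, each of cost $O(d^2)$, and use

$$M_{SS}^{-1}=\mu^{-1}\big(I-A_S(\mu I+A_S^\top A_S)^{-1}A_S^\top\big).$$

In both cases a pivot takes time $O(nd)$. $\square$

### 5.1 Lower bounds

Both constructions use orthonormal vectors $e_0,e_1,\dots,e_n$. In both, $e_0$ certifies that the margin is at least $\gamma$.

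*Proof of Theorem 2, part 1.* Let $A_i=\gamma e_0+\sqrt{1-\gamma^2}\,e_i$. Suppose that $\alpha\ge0$ has $k$ nonzero coordinates, and scale it so that $\mathbf 1^\top\alpha=1$. If $k=n$ there is nothing to prove.

Otherwise $x=A^\top\alpha$ has inner product $\gamma^2$ with an unused example, while $\|x\|^2\ge\gamma^2+(1-\gamma^2)/k$. Margin at least $(1-\varepsilon)\gamma$ therefore requires

$$1+\frac{1-\gamma^2}{k\gamma^2}\le(1-\varepsilon)^{-2}\le1+6\varepsilon .$$

This gives $k\ge1/(8\varepsilon\gamma^2)$. $\square$

*Proof of Theorem 2, part 2.* We build $\Theta(\sqrt{\log n})$ disjoint groups of examples, each of which contributes many indices to the support at some time.

Let $K$ be a large integer. For $l=K,\dots,2K$, take a group $H_l$ of $4^{8K^2-l^2}$ indices, and let $n$ be the total number. Then $4^{7K^2}\le n\le2\cdot4^{7K^2}$, and each group has at least $\sqrt n$ members. Let $L$ and $T$ be as in Algorithm 1, so that $T\ge21K^2\ln4$. For $i\in H_l$ put

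$$\delta_i=\frac{16K(2K-l)\ln4}{T}\in[0,1],\qquad A_i=\gamma(1+\delta_i)e_0+\tfrac12e_i .$$

These vectors have norm at most one. Let $R=T/\gamma^2$. For large $K$, the assumption $\varepsilon\gamma^2\ge n^{-1/3}$ gives $K^2\le R\le\sqrt n$.

Write $\nu=\frac14+\mu\in[\frac14,\frac12]$ and $\xi(\tau)=\gamma^2\sum_i(1+\delta_i)\alpha_i(\tau)$. Then $(M\alpha)_i=(1+\delta_i)\xi+\nu\alpha_i$, and (2) becomes

$$\nu\,\alpha_i(\tau)=\big(g_i+\tau-(1+\delta_i)\xi(\tau)\big)_+ .\tag{9}$$

Suppose $G<L$, so that $\xi(-L)=0$. We claim that $\xi(T)\ge T/4$. Otherwise (9) would give $\nu\alpha_i(T)\ge T/2-L\ge T/6$ for all $i$. Then $\xi(T)\ge n\gamma^2T/3\ge T/3$, a contradiction.

Fix $k\in\{K,\dots,2K\}$ and let $\xi_k=kT/(8K)\in[T/8,T/4]$. By continuity, there is a time $\tau_k\in[-L,T]$ with $\xi(\tau_k)=\xi_k$. Define the nonincreasing function

$$W(\theta)=\sum_i(g_i-\delta_i\xi_k-\theta)_+ .$$

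By (9),

$$W(\xi_k-\tau_k)=\nu\,\mathbf 1^\top\alpha(\tau_k)\ge\frac14\cdot\frac{\xi_k}{2\gamma^2}\ge\frac R{64}.\tag{10}$$

Choose the deterministic number $\bar\theta$ for which the weights $q_i=\exp(-\delta_i\xi_k-\bar\theta)$ sum to $R/128$. The weights are constant within each group, so $q_i\le R/\sqrt n\le1$. The total weight of $H_l$ is

$$e^{-\bar\theta}\,4^{8K^2-l^2-2k(2K-l)},$$

which, as a function of $l$, is proportional to $4^{-(l-k)^2}$. Hence $H_k$ carries at least half of the weight.

Let $X$ be the number of indices $i\in H_k$ with $g_i>\delta_i\xi_k+\bar\theta$. For unconditioned noise and $t\ge0$,

$$\tfrac12q_ie^{-t}\le\Pr[g_i>\delta_i\xi_k+\bar\theta+t]\le q_ie^{-t}.$$

It follows that $\mathbf E\,W(\bar\theta)\le R/128$ and $\mathbf E\,X\ge R/512$. By independence, both variables have variance at most $R$. Chebyshev's inequality shows that, with probability $1-O(1/R)$,

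$$W(\bar\theta)<R/64\qquad\text{and}\qquad X\ge R/1024 .$$

Conditioning on $G<L$ at most doubles the failure probability. For large $K$, both inequalities thus hold with probability at least $1/2$ under the algorithm's noise.

When they hold, (10) forces $\xi_k-\tau_k<\bar\theta$. By (9), every index counted by $X$ then has $\alpha_i(\tau_k)>0$. So, in expectation, at least $R/2048$ indices of $H_k$ enter the support during the run.

Each entering index requires its own pivot, and the groups are disjoint. The expected number of pivots is therefore at least

$$\frac{(K+1)R}{2048}=\Omega\Big(\frac{\log^{3/2}n}{\varepsilon\gamma^2}\Big).\qquad\square$$

## 6 Discussion

Random perturbation of the right-hand side is enough for a classical pivot rule to match the perceptron's dependence on the margin. The program (5) depends on the examples only through their inner products, so the dimension-free pivot bound also holds for kernel classifiers.

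Two limitations remain. The lower bound for arbitrary pivot rules concerns formulations that build the separator one example at a time, and it does not exclude fewer pivots on a different linear program. Also, the factor $\log^{3/2}n$ is necessary for Algorithm 1, but we do not know whether another perturbation and pivot rule for (5) can remove it.

### 6.1 Soft margin SVM

The standard reduction to the separable case [FS99] extends Theorem 1 to the squared hinge loss. For arbitrary data and $c>0$, let

$$\mathrm{OPT}=\min_x\ \|x\|^2+c\sum_i(1-\langle A_i,x\rangle)_+^2 .$$

This is the least squared norm of a pair $(x,z)$ with $\langle A_i,x\rangle+z_i/\sqrt c\ge1$ for all $i$. The examples $(A_i,e_i/\sqrt c)/\sqrt{1+1/c}$ therefore have margin $((1+1/c)\,\mathrm{OPT})^{-1/2}$. Since $\mathrm{OPT}\le cn$, we may take $\lambda_0=((c+1)n)^{-1/2}$.

Run Algorithm 1 on these examples, and scale its output by the least factor that satisfies the constraints. The resulting $x$ has objective value at most $\mathrm{OPT}/(1-\varepsilon)^2$. The expected number of pivot steps is $O((1+1/c)\,\mathrm{OPT}\log^{3/2}(n)/\varepsilon)$.
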